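# Bounding and Estimating Intersectional Fairness through Low-Order Marginals under Spectral Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be audited on a few protected attributes at a time, but the intersection of all $d$ attributes has exponentially many groups. The bounds of Molina and Loiseau connect the two when the attributes are nearly independent, both in the population and given the prediction. We remove every assumption on the classifier and allow a total correlation of order $d$.

If the population is spectrally independent, then fairness on all $k$-way marginals implies probable intersectional fairness on a random 99% of the attributes. The error is $e^{-\Omega(k)}$ and does not depend on $d$. Among classes of populations closed under conditioning and products, spectral independence is also necessary. As a consequence, this unfairness can be certified and estimated from polynomially many samples, whereas 100% of the attributes requires exponentially many. For classifiers based on noisy proxies, of low sensitivity, or of small depth, the bounds extend to all attributes.

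The main tool is a monotonicity formula for the growth of conditional variances. It also gives an optimal dimension-free polynomial approximation theorem under every spectrally independent distribution.

## 1 Introduction

Group fairness compares the decisions of a classifier across groups defined by protected attributes. With several attributes, a classifier can be fair on each one and unfair on their combinations [1]. Intersectional fairness therefore compares all combinations [2]. The difficulty is statistical, since most combinations never appear in the data.

One response is to discount small groups [1, 3, 4], or disparities that are not statistically significant [5]. Another is to protect all but a small fraction of the population [6, 7]. This remains expensive: testing it on $2^d$ equally likely groups takes on the order of $2^{d/2}$ samples [7].

Molina and Loiseau [6] proposed to use marginal fairness instead. They derive intersectional unfairness from marginal quantities when the attributes are independent, and also independent given the prediction. Otherwise their bound has an extra term proportional to a dependence measure $s^*$.

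This has two limitations. First, $s^*$ involves the full joint law of the attributes and the prediction, which is what the auditor does not know. Second, it grows with the dimension. If the attributes merely come in independent, mildly correlated pairs, then $s^*$ is at least of order $\sqrt d$. This leaves a basic question: *for which populations does marginal fairness control the intersectional fairness of every classifier, uniformly in the number of attributes?*

Some concession is needed. The parity of $d$ fair bits is fair on every proper subset of them, and unfair on the whole set. Its unfairness disappears, however, when a single attribute is left out. We show that in a weakly dependent population, all unfairness that escapes a low-order audit is fragile in this way.

**Contributions:** We measure dependence by a number $\lambda$ that depends only on the population. For binary attributes, it is the largest eigenvalue of their correlation matrix within any subgroup obtained by fixing some attributes.

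- We prove a monotonicity formula for the rate at which unfairness grows as attributes are added (Theorem 3.2).
- For every classifier, the unfairness missed by $k$-way marginals shrinks by a factor $\exp(-k\beta^\lambda/\lambda)$ when a random fraction $\beta$ of the attributes is dropped (Theorem 3.3). The power $\beta^\lambda$ is optimal, and bounded $\lambda$ is necessary (Theorem 3.4).
- We obtain polynomial approximation theorems that extend the bounds to all attributes for three families of classifiers (Theorems 4.1 and 4.2).
- We give a polynomial-time certificate, whose sample exponent is optimal up to a factor $O(\lambda)$, and a polynomial-time estimator of probabilistic unfairness (Theorems 5.1 and 5.2).

**Further Related Works:** For independent attributes, the contraction in Theorem 3.3 follows from the Efron–Stein decomposition [8]. Our contribution is the dependent case, where that orthogonal decomposition is unavailable.

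Spectral independence was introduced by Anari, Liu and Oveis Gharan [9]. The closest earlier inequality is the local-to-global theorem of Alev and Lau [10] (see also [11]). It contracts functions orthogonal to the constants. For functions orthogonal to all $k$-way marginals, Theorem 3.2 gains a factor $k+1$ in the rate. The decompositions of [12, 13] have additive errors that, at bounded $\lambda$, are too large when a constant fraction of the attributes is observed. The refinement in [14] gains a factor of about $j/(j-k)$ with $j$ attributes observed.

The idea of proving that a growth rate is monotone, and then reading its value from an order of vanishing, is Almgren's [15]. Klartag and Putterman [16] prove a related monotonicity for log-concave measures under Gaussian convolution.

Theorem 4.2(b) extends the low-degree approximation of constant-depth circuits by Linial, Mansour and Nisan [17]. An earlier extension covers graphical models with strong spatial mixing and polynomial growth [18]. We assume no graphical structure.

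## 2 Setting and Models

### 2.1 Basic Setting

*Notational convention:* For a vector-valued function $f$ of $A$, we write $\|f\|^2=\mathbb E|f(A)|^2$, with inner product $\langle\cdot,\cdot\rangle$. For $S\subseteq[d]$, we write $f_S=\mathbb E[f(A)\mid A_S]$.

The protected attributes $A=(A_1,\dots,A_d)$ take at most $q$ values each. Their law $p_A$ is the *population*. The prediction $\hat Y$ takes $m$ values, each with probability at least $p_{\min}>0$. Put
$$\eta(a)=\big(\Pr(\hat Y=y\mid A=a)\big)_y,\qquad \bar\eta=\mathbb E\,\eta(A).$$
The classifier may use other features, so $\eta$ is an arbitrary map into the simplex. We treat statistical parity. For equal opportunity, condition everything on a positive true label.

The random set $S_\beta\subseteq[d]$ omits each index independently with probability $\beta$. All random sets are independent of the data.

### 2.2 Probabilistic Unfairness

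Let $A'$ be a conditionally independent copy of $A$ given $\hat Y$. The following are the notions of [6], applied to the attributes in $S$.

**Definition 2.1.** The *worst-case unfairness* and the *random unfairness* on $S$ are
$$u_S^*=\max_{y,a,a'}\Big|\log\frac{\eta_S(a)_y}{\eta_S(a')_y}\Big|,\qquad U_S=\Big|\log\frac{\eta_S(A)_{\hat Y}}{\eta_S(A')_{\hat Y}}\Big|.$$
The classifier is *$(\epsilon,\delta)$-probably intersectionally fair* on $S$ if $\Pr(U_S>\epsilon)\le\delta$. The least such $\epsilon$ is denoted $\epsilon^*_S(\delta)$.

We control these through the variances
$$V(S)=\|\eta_S-\bar\eta\|^2,\qquad V=V([d])\le 1,\qquad \bar V_\beta=\mathbb E\,V(S_\beta).$$
Appendix A shows that
$$V(S)\le\sinh^2(u^*_S/2),\qquad \Pr(U_S>\epsilon)\le\frac{8V(S)}{p_{\min}\,\epsilon^2}.\tag{1}$$

### 2.3 Marginal Fairness of Order $k$

A classifier is *$k$-way fair* if $u_T^*=0$ whenever $|T|\le k$. Let $\mathcal P_k$ be the span of the functions of at most $k$ attributes. For binary attributes these are the polynomials of degree at most $k$. Let $\Pi_k$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(p_A)$, applied coordinatewise, and put
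$$V_k=\|\Pi_k\eta-\bar\eta\|^2=V-\|\eta-\Pi_k\eta\|^2 .$$
This is the variance explained by a regression with $k$-way interactions. It depends only on marginals involving at most $2k$ attributes, and it vanishes exactly for $k$-way fair classifiers.

## 3 A Measure of Independence and Theoretical Bounds

### 3.1 Spectral Independence

**Definition 3.1.** $\lambda(A)$ is the least $\lambda\ge1$ such that
$$\operatorname{Var}\Big(\sum_{i\notin R}f_i(A_i)\,\Big|\,A_R=a_R\Big)\le\lambda\sum_{i\notin R}\operatorname{Var}\big(f_i(A_i)\mid A_R=a_R\big)\tag{2}$$
for every $R\subseteq[d]$, every $a_R$ of positive probability, and all real functions $f_i$.

This is the variance form of $(\lambda-1)$-spectral independence [9]. Summing over coordinates extends (2) to vector-valued functions. Conditioning on attributes, deleting attributes and appending constant attributes do not increase $\lambda(A)$.

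Independent attributes have $\lambda(A)=1$. Independent blocks of size at most $b$, as in the grouping method of [6], have $\lambda(A)\le b$ by Cauchy–Schwarz, whether or not the blocks are known. The parameter is also bounded independently of $d$ under Dobrushin's condition [19], and for Ising models whose interaction matrix has small operator norm [20]. These dependent examples can have total correlation of order $d$.

From now on, $\lambda\ge\lambda(A)$, $k\ge1$, $\beta\in(0,1)$ unless stated otherwise, and
$$\rho=\rho(k,\beta)=\exp\big(-k\beta^\lambda/\lambda\big).$$

### 3.2 Growth of Unfairness with the Number of Attributes

For a function $f$, let $\phi_j$ be the average of $\|f_S\|^2$ over the sets of size $j$. This sequence is nondecreasing. For $f=\eta-\bar\eta$, it is the average unfairness of $j$-way marginals. When $\phi_j>0$, define its growth rate
$$N_j=j\,\frac{\phi_j-\phi_{j-1}}{\phi_j}.$$
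For independent attributes and a pure interaction of order $k$, we have $N_j=k$ for all $j\geq k$. In general, the rate can decrease only slowly.

**Theorem 3.2.** For every $f$ and every $2\le j\le d$ with $\phi_{j-1}>0$,
$$N_j\ \ge\ \Big(1-\frac{\lambda-1}{d-j+1}\Big)N_{j-1}.$$

*Sketch of proof.* Compare $f_S$ with the average of the $f_{S\setminus i}$ by Cauchy–Schwarz, and bound the cross terms by (2). See Appendix B.1.

For a $k$-way fair classifier, the first nonzero $\phi_j$ has $N_j=j>k$. The theorem keeps the growth rate of order $k$ until almost all attributes have been added. The sequence ends at $V\le1$, so it must be exponentially small in $k$ until then.

### 3.3 Bounds on Probable Intersectional Fairness

**Theorem 3.3.** Every classifier satisfies the following.

(a) If $S$ is uniform among the sets of size $j$, where $k\le j\le(1-\beta)d-\lambda$, then
$$\mathbb E\,V(S)\le\max\Big\{(1-\beta)^k\sum_{|T|=k}\sinh^2(u_T^*/2),\ \ \rho V\Big\}.$$

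(b) If $S=S_\beta$, then
$$\mathbb E\,V(S)\le\Big(\sqrt{V_k}+\sqrt{\rho\,(V-V_k)}\Big)^2.$$

In either case, if $B$ denotes the right-hand side, then
$$\Pr\Big(U_S>2\sqrt2\,\sqrt{B/(p_{\min}\delta)}\Big)\le\delta,$$
where the probability includes the choice of $S$.

*Sketch of proof.* Either the growth rate stays at most $k$, and the $k$-way marginals control $\phi_j$, or it exceeds $k$ somewhere, and Theorem 3.2 applies. For (b), apply this to $\eta-\Pi_k\eta$. See Appendix B.2.

In particular, every $k$-way fair classifier has $\Pr(U_{S_\beta}>\epsilon)\le\delta$ as soon as
$$k\ \ge\ \lambda\beta^{-\lambda}\log\frac{8}{p_{\min}\epsilon^2\delta}.$$
This order does not depend on $d$ or $q$. By Markov's inequality, the classifier is then $(\epsilon,\sqrt\delta)$-probably intersectionally fair on all but a fraction $\sqrt\delta$ of the sets $S_\beta$.

### 3.4 Necessity and Relaxation of the Assumption

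**Theorem 3.4.**

(a) Let $\mathcal C$ be a class of populations closed under conditioning on values of attributes and under independent products. The following are equivalent:

1. $\lambda(A)$ is bounded on $\mathcal C$.
2. There are $k$ and $\beta,c\in(0,1)$ such that $\bar V_\beta\le cV$ for every population in $\mathcal C$ and every $k$-way fair classifier.

(b) For all positive integers $\lambda$ and $k$, there are a population with $\lambda(A)=\lambda$ and a $k$-way fair classifier with $V=1/8$ and $\bar V_\beta=(1-\beta^\lambda)^{k+1}V$.

*Sketch of proof.* An additive score that violates (2) for a large $\lambda$ is almost determined by $A_{S_\beta}$. Multiply $k+1$ independent copies of it. See Appendix B.3.

Definition 3.1 constrains even very rare subgroups. This can be relaxed in two ways.

**Proposition 3.5.** Drop the assumption $\lambda\ge\lambda(A)$.

(a) Suppose that, for each size of $R$, condition (2) fails with probability at most $\nu$ over a uniform $R$ and the value $A_R$. Then Theorem 3.3(a) holds with $\rho V$ replaced by $\max\{e\rho V,\ d^{k+2}\nu\}$.

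(b) Let $\mu$ be any population satisfying (2), and let $C_2=\log\sum_a p_A(a)^2/\mu(a)$ be finite. For $0<\epsilon\le1$, every $k$-way fair classifier satisfies
$$\Pr(U_{S_\beta}>\epsilon)\le 9\sqrt{m\,e^{C_2}\rho}\,/\,\epsilon .$$

The proof is in Appendix B.4. When $\mu$ is the product of the marginals, $C_2$ is the order-2 Rényi version of the total correlation used in [6]. It increases the required order only additively.

## 4 Refined Approximations for All Attributes

To pass from $S_\beta$ to $[d]$, the classifier must not behave like a parity. Any bound $\|\eta-\Pi_k\eta\|^2\le\tau$ gives
$$V_k\le V\le V_k+\tau,\qquad \epsilon^*_{[d]}(\delta)\le 2\sqrt2\,\sqrt{(V_k+\tau)/(p_{\min}\delta)}.$$
We now prove such bounds.

### 4.1 Classifiers of Low Sensitivity

Define
$$R_f(\theta)=\mathbb E\|f-f_{S_\theta}\|^2,\qquad \operatorname{Sens}(f)=\sup_{0<\theta\le1}R_f(\theta)/\theta .$$

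**Theorem 4.1.** For every function $f$,
$$\|f-\Pi_kf\|^2\le14\,\operatorname{Sens}(f)\,k^{-1/\lambda}.$$
For all integers $\lambda$ and $k$, this is optimal up to an absolute constant.

*Sketch of proof.* Split $\langle f-\Pi_kf,f\rangle$ over dyadic values of $\theta$, and apply the contraction at each scale. See Appendix C.1.

For independent attributes, $\operatorname{Sens}(f)$ is the total influence $\sum_i\mathbb E\operatorname{Var}(f\mid A_{[d]\setminus i})$. Suppose more generally that every conditioning of the population satisfies the Efron–Stein inequality up to a factor $C$. Then $\lambda(A)\le C$, and $\operatorname{Sens}(f)$ is at most $C$ times the total influence.

If $\eta$ is a 1-Lipschitz function of a score $\sum_if_i(A_i)$, as in a logistic model, then (2) directly gives $\operatorname{Sens}(\eta)\le\lambda\sum_i\operatorname{Var}f_i(A_i)$.

### 4.2 Proxies and Rules

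A classifier is *$\beta$-proxy-based* if $\hat Y$ is a function of proxies $\tilde A_1,\dots,\tilde A_d$ and of independent randomness. Here the proxies are drawn independently from channels $W_i(\cdot\mid A_i)$ satisfying $\sum_x\min_aW_i(x\mid a)\ge\beta$. Randomized response and values missing completely at random are examples.

**Theorem 4.2.**

(a) Every $\beta$-proxy-based classifier has $\|\eta-\Pi_k\eta\|^2\le\rho$.

(b) Let the attributes be binary, with every conditional probability of one attribute given the others at least $b>0$. Let $\hat Y\in\{0,1\}$ be computed from $A$ by an AND/OR circuit of depth $D$ with $s$ gates and negations at the inputs. For $\tau\in(0,1)$, put $w=\lceil\log_2(8s/\tau)\rceil$. Then
$$\|\eta-\Pi_k\eta\|^2\le\tau\qquad\text{whenever}\qquad k\ge2^{\lambda+1}\lambda w\,(9w/b)^{\lambda D}.$$

*Sketch of proof.* In both cases $\eta(A)$ has a nearly unbiased estimate computed from $A_{S_\beta}$. See Appendix C.2.

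Together with polynomial regression, part (b) shows that constant-depth circuits of polynomial size are learnable in quasi-polynomial time under every distribution with bounded $\lambda$ and $1/b$.

## 5 Estimation of Unfairness

We observe i.i.d. copies of $(A,\hat Y)$ and know an upper bound $\lambda$. Put $K=(1+dq)^k$, which bounds $\dim\mathcal P_k$, and let $\zeta\in(0,1)$.

### 5.1 A Certificate Valid for Every Classifier

**Theorem 5.1.**

(a) Let $k=\lceil2\lambda\beta^{-\lambda}\log(8/\zeta)\rceil$. From $O(mK\zeta^{-3}\log(2/\alpha))$ samples, and in time polynomial in this number, one can compute $\hat v$ such that, with probability at least $1-\alpha$,
$$\bar V_\beta\le\hat v\le V+\zeta.\tag{3}$$

(b) Let $\lambda$ be an integer dividing $d$, and let $\beta\in[0,1)$. Suppose that $(1-\beta^\lambda)^\ell\ge32\zeta$ and $M=\binom{d/\lambda}{\ell}\ge300$. There is a known population of binary attributes with $\lambda(A)=\lambda$ on which achieving (3) with probability $0.9$, for every binary classifier, requires at least $\sqrt M/5$ samples.

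*Sketch of proof.* For (a), estimate the variance explained by polynomial regression. For (b), hide the unfairness in the sign of a random polynomial. See Appendix D.1.

By (1), $\hat v$ certifies probable fairness on $S_\beta$. It is small for every classifier with small $V$. For fixed integer $\lambda$, $\beta\le1/2$ and small $\zeta$, the sample complexity as $d\to\infty$ is
$$d^{\,\Theta_\lambda(\beta^{-\lambda}\log(1/\zeta))}.$$
At $\beta=0$, taking $\lambda=1$ and $\ell=\lfloor d/2\rfloor$ gives the lower bound $2^{d/2-o(d)}$.

### 5.2 Estimating Probabilistic Unfairness

Call $\hat\epsilon$ *$\zeta$-accurate on $S$* if
$$\epsilon^*_S(\delta+\zeta)-\zeta\le\hat\epsilon(\delta)\le\epsilon^*_S(\delta-\zeta)+\zeta\qquad\text{for all }\delta\in(\zeta,1-\zeta).$$

**Theorem 5.2.** Let $\tau=\zeta^4/(14400\,m)$. In each case below, $O(mK/\tau)$ samples give a $\zeta$-accurate estimate with probability at least $0.9$ over $S$ and the sample.

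1. The classifier is arbitrary, $S=S_\beta$, and $k=\lceil(28\lambda/(\beta\tau))^\lambda\rceil$.
2. The classifier is arbitrary, $S=S_\beta$, the population is known, and $k=\lceil\lambda\beta^{-\lambda}\log(1/\tau)\rceil$.
3. $S=[d]$ and $\|\eta-\Pi_k\eta\|^2\le\tau$, as in Section 4.

In cases 1 and 3, the running time is polynomial in the sample size.

*Sketch of proof.* Theorem 3.2 forces $\eta_{S_\beta}$ to have low sensitivity on average, whatever the classifier. It can therefore be learned by regression. See Appendix D.2.

The grouping method of [6] needs an observation in every cell of a block, so its blocks contain at most $\log_2n$ attributes with $n$ samples. Theorem 5.2 handles probabilistic unfairness on blocks of about $(1-\beta)d$ attributes with $n$ polynomial in $d$.

## 6 Discussion

In a spectrally independent population, low-order marginals control the unfairness of every classifier, except for a part that disappears when a few random attributes are left out. That part can take exponentially many samples to detect, and it is negligible for the classifiers of Section 4.

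The results have limits. They concern probabilistic unfairness, not the single worst group. The bound on $\lambda$ is assumed and not inferred from the sample. The exponents are large when $\beta$ is small or $\lambda$ is large, and Theorem 5.1(b) shows that this is unavoidable in the worst case. We report no experiments, and we do not know the optimal exponent in case 1 of Theorem 5.2.

## A Additional Elements on Measures of Fairness

**Proof of (1).** A variable in $[a,ae^u]$ with mean $x$ has variance at most $(ae^u-x)(x-a)\le x^2\sinh^2(u/2)$. Apply this to each coordinate of $\eta_S$ and use $\sum_y\bar\eta_y^2\le1$. This gives the first inequality.

For the second, put $L_y=\eta_S(A)_y/\bar\eta_y$. Since $(L-1)^2/L=4\sinh^2(\frac12\log L)\ge\log^2L$,
$$\Pr(|\log L_{\hat Y}|>x)=\sum_y\bar\eta_y\,\mathbb E\big[L_y\mathbf 1\{|\log L_y|>x\}\big]\le\frac{\sum_y\bar\eta_y\,\mathbb E(L_y-1)^2}{x^2}\le\frac{V(S)}{p_{\min}x^2}.$$
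Take $x=\epsilon/2$ and a union bound over $A$ and $A'$. ∎

**Lemma A.1.** Let $\hat\eta$ be a simplex-valued function of $A_S$. Define $\hat U$ as $U_S$ with $\hat\eta$ in place of $\eta_S$, setting it to $\infty$ if an entry used is zero. For $0<\zeta\le1$,
$$\Pr(|\hat U-U_S|>\zeta)\le6\,\mathbb E|\hat\eta-\eta_S|_1/\zeta .$$

*Proof.* If $|\log(\hat\eta_y/\eta_{S,y})|>\zeta/2$, then $|\hat\eta_y-\eta_{S,y}|\ge(1-e^{-\zeta/2})\eta_{S,y}\ge\zeta\eta_{S,y}/3$. So this event has probability at most $3\,\mathbb E|\hat\eta-\eta_S|_1/\zeta$ at $(A,\hat Y)$. The same holds at $(A',\hat Y)$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Let $S$ be uniform of size $j$, and put $F=\frac1j\sum_{i\in S}f_{S\setminus i}$. The tower property gives $\mathbb E\langle f_S,F\rangle=\phi_{j-1}$. By Cauchy–Schwarz,
$$\phi_{j-1}^2\le\phi_j\,\mathbb E\|F\|^2.\tag{4}$$

Let $R$ be uniform of size $j-2$, and let $(i,l)$ be a uniform pair of distinct indices outside $R$. Put $g_i=f_{R\cup i}-f_R$. Given $A_R$, this is a centered function of $A_i$. Hence $\langle f_{R\cup i},f_{R\cup l}\rangle=\|f_R\|^2+\langle g_i,g_l\rangle$. Expanding the square gives
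$$\mathbb E\|F\|^2=\frac1j\,\phi_{j-1}+\frac{j-1}{j}\big(\phi_{j-2}+\mathbb E\langle g_i,g_l\rangle\big).$$

For each $R$, averaging (2) over $A_R$ gives $\sum_{i\ne l}\langle g_i,g_l\rangle\le(\lambda-1)\sum_i\|g_i\|^2$. There are $d-j+2$ indices outside $R$, and $\mathbb E\|g_i\|^2=\phi_{j-1}-\phi_{j-2}$. With $\gamma_j=(\lambda-1)/(d-j+1)$, we obtain
$$\mathbb E\langle g_i,g_l\rangle\le\gamma_j(\phi_{j-1}-\phi_{j-2}).\tag{5}$$
Therefore
$$\mathbb E\|F\|^2\le\phi_{j-1}-\frac{j-1}j(1-\gamma_j)(\phi_{j-1}-\phi_{j-2})=\phi_{j-1}\Big(1-\frac{(1-\gamma_j)N_{j-1}}j\Big).$$
Substitute this in (4) and use $\phi_{j-1}/\phi_j=1-N_j/j$. ∎

### B.2 Proof of Theorem 3.3

**Lemma B.1.** If $1\le i\le j\le d-\lambda$ and $\phi_i>0$, then
$$\phi_j\le\phi_d\exp\Big(-\frac{N_i\,(d-j-\lambda)^\lambda}{\lambda\,d\,(d-i)^{\lambda-1}}\Big).$$

*Proof.* Put $\kappa=\lambda-1$, with the convention $0^0=1$. For $x\ge1$,
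$$(1-1/x)^\kappa\le e^{-\kappa/x}\le x/(x+\kappa).$$
At $x=d-s+1-\kappa$, the right-hand side equals $1-\gamma_s$. Apply Theorem 3.2 for $s=i+1,\dots,l$. The product telescopes and gives
$$N_l\ge N_i\Big(\frac{d-l-\kappa}{d-i-\kappa}\Big)^\kappa\ge N_i\,\frac{(d-l-\kappa)^\kappa}{(d-i)^\kappa}\qquad(i<l\le d-\kappa).$$
Next, $\phi_{l-1}=\phi_l(1-N_l/l)\le\phi_l\,e^{-N_l/d}$. Multiply these inequalities over $j<l\le d-\kappa$. The claim follows because $\phi$ is nondecreasing and
$$\sum_{j<l\le d-\kappa}(d-l-\kappa)^\kappa\ge\int_0^{d-j-\lambda}x^\kappa\,dx=\frac{(d-j-\lambda)^\lambda}\lambda.\qquad∎$$

**Lemma B.2.** If $k\le j\le(1-\beta)d-\lambda$, then $\phi_j\le\max\{\binom jk\phi_k,\ \rho\,\phi_d\}$.

*Proof.* Suppose $\phi_{i-1}\ge(1-k/i)\phi_i$ for all $k<i\le j$. Then $\phi_j\le\phi_k\prod_{i=k+1}^j\frac i{i-k}=\binom jk\phi_k$. Otherwise some $k<i\le j$ has $\phi_i>0$ and $N_i>k$. Since $d-j-\lambda\ge\beta d$, Lemma B.1 gives $\phi_j\le\rho\,\phi_d$. ∎

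**Lemma B.3.**

(a) If $r\perp\mathcal P_k$, then $\mathbb E\|r_{S_\beta}\|^2\le\rho\|r\|^2$.

(b) For every $f$ and $\beta<\beta'<1$,
$$\mathbb E\|f_{S_\beta}\|^2-\mathbb E\|f_{S_{\beta'}}\|^2\le\frac{\lambda}{e\beta}\,\|f\|^2\log\frac{1-\beta}{1-\beta'} .$$

*Proof.* Append constant attributes until there are $d'$ in total. This preserves (2). If $d'\to\infty$ and $j/d'\to1-\beta$, then the intersection of $[d]$ with a uniform $j$-subset of $[d']$ converges in law to $S_\beta$.

(a) We have $r_T=0$ for $|T|\le k$, so $\phi_k=0$. Apply Lemma B.2 with $j=\lfloor(1-\beta)d'-\lambda\rfloor$ and take the limit.

(b) Apply Lemma B.1 with $i=j$. Uniformly over $j\le(1-\beta)d'$ with $\phi_j>0$, it gives $\phi_j\le\|f\|^2e^{-cN_j}$, where $c=(\beta-o(1))/\lambda$. Since $xe^{-cx}\le1/(ec)$,
$$\phi_j-\phi_{j-1}=N_j\phi_j/j\le\|f\|^2/(ecj).$$
The bound also holds when $\phi_j=0$. Sum over $(1-\beta')d'<j\le(1-\beta)d'$ and take the limit. ∎

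*Proof of Theorem 3.3.* For (a), apply Lemma B.2 to $f=\eta-\bar\eta$. Use $\binom jk/\binom dk\le(1-\beta)^k$ and the first inequality in (1).

For (b), write $\eta-\bar\eta=(\Pi_k\eta-\bar\eta)+r$, where $r\perp\mathcal P_k$ and $\|r\|^2=V-V_k$. Conditional expectation does not increase the norm of the first term. Lemma B.3(a) bounds the second, and the triangle inequality concludes.

The last claim follows by averaging the second inequality in (1) over $S$. ∎

### B.3 Proof of Theorem 3.4

(a) Theorem 3.3(b) shows that 1 implies 2. Conversely, suppose that $\lambda(A)$ is unbounded on $\mathcal C$, and fix $k$ and $\beta$.

For every $\Lambda\ge1$, closure under conditioning gives a population in $\mathcal C$ and centered functions $f_i$ such that $g=\sum_if_i(A_i)$ has $\|g\|^2>\Lambda\sum_i\|f_i\|^2$. The predictor $(1-\beta)^{-1}\sum_{i\in S_\beta}f_i(A_i)$ of $g$ has mean squared error $\frac\beta{1-\beta}\sum_i\|f_i\|^2$. Conditional expectation does at least as well, so
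$$\mathbb E\|g_{S_\beta}\|^2\ge\Big(1-\frac{\beta}{(1-\beta)\Lambda}\Big)\|g\|^2 .$$

Take $k+1$ independent copies of this population, and let $G$ be the product of the copies of $g$. For small $t>0$, the formula $\eta_1=\frac12+tG$ defines a binary classifier. Any $k$ attributes miss one copy, so it is $k$-way fair. By independence, for large $\Lambda$,
$$\bar V_\beta/V\ge\Big(1-\frac\beta{(1-\beta)\Lambda}\Big)^{k+1}.$$
This tends to 1 as $\Lambda\to\infty$, so 2 fails.

(b) Take $k+1$ independent uniform signs and record each one $\lambda$ times. Then $\lambda(A)=\lambda$. Let $\chi$ be the product of the signs and put $\eta_1=\frac12+\frac14\chi$. We have $V(S)=1/8$ if $S$ contains a copy of every sign, and $V(S)=0$ otherwise. The first event has probability $(1-\beta^\lambda)^{k+1}$. ∎

### B.4 Proof of Proposition 3.5

(a) Take $f=\eta-\bar\eta$. We always have $\mathbb E[g_i\cdot g_l\mid A_R]\le1$, so (5) holds with an extra term $\nu$. The proof of Theorem 3.2 then gives
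$$N_l\ge(1-\gamma_l)N_{l-1}-d\nu/\phi_{l-1}.$$

We may assume that $\phi_j>\binom jk\phi_k$ and $\phi_j>d^{k+2}\nu$. Let $i\le j$ be the largest index with $N_i>k$, which exists by the proof of Lemma B.2. By maximality, $\phi_i\ge\phi_j/\binom jk\ge d^2\nu$.

Thus the errors from level $i$ onwards total at most 1, and each lower bound on $N_l$ in Lemma B.1 decreases by at most 1. This costs a factor of at most $e$ in the conclusion, so $\phi_j\le e\rho V$.

(b) The function $r=(p_A/\mu)(\eta-\bar\eta)$ is orthogonal to $\mathcal P_k$ in $L^2(\mu)$, and its squared norm there is at most $2e^{C_2}$. Also,
$$\mathbb E_\mu[r\mid A_S]=(p_{A_S}/\mu_{A_S})(\eta_S-\bar\eta).$$
Lemma B.3(a), applied under $\mu$, gives $\mathbb E|\eta_{S_\beta}-\bar\eta|_1\le\sqrt{2me^{C_2}\rho}$. Apply Lemma A.1 with $\hat\eta=\bar\eta$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $r=f-\Pi_kf$ and $\theta_*=(\lambda/k)^{1/\lambda}$. Let $\theta_{-1}=0$ and $\theta_l=\min(1,2^l\theta_*)$ for $l\ge0$, stopping at the first value equal to 1. Couple the sets $S_{\theta_l}$ so that they are nested. Write $r_l$ and $f_l$ for the corresponding conditional expectations.

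Martingale increments are orthogonal and $\mathbb Er=0$, so
$$\|r\|^2=\langle r,f\rangle=\sum_{l\ge0}\mathbb E\langle r_{l-1}-r_l,\ f_{l-1}-f_l\rangle .$$
We have $\mathbb E\|f_{l-1}-f_l\|^2\le R_f(\theta_l)$. By Lemma B.3(a),
$$\mathbb E\|r_{l-1}-r_l\|^2\le\mathbb E\|r_{l-1}\|^2\le c_l^2\|r\|^2,$$
where $c_0=1$ and $c_l=\exp(-2^{l-2})$ for $l\ge1$. Cauchy–Schwarz gives
$$\|f-\Pi_kf\|\le\sum_{l\ge0}c_l\sqrt{R_f(\theta_l)}.\tag{6}$$
The bound follows from $\sum_lc_l2^{l/2}<3.1$ and $\lambda^{1/\lambda}\le e^{1/e}$.

For optimality, take $\chi$ from Appendix B.3. Then $\Pi_k\chi=0$, $\|\chi\|=1$, and
$$R_\chi(\theta)\le\min\{1,(k+1)\theta^\lambda\}\le(k+1)^{1/\lambda}\theta.\qquad∎$$

### C.2 Proof of Theorem 4.2

Let $\omega$ be randomness independent of $A$ that determines a set $S$ distributed as $S_\beta$. Let $Z$ be a function of $(A_S,\omega)$. For $r=f-\Pi_kf$,
$$\|r\|^2=\langle r,\ f-\mathbb E[Z\mid A]\rangle+\mathbb E[r_S\cdot Z].$$
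Lemma B.3(a) therefore gives
$$\|f-\Pi_kf\|\le\|f-\mathbb E[Z\mid A]\|+\sqrt{\rho\,\mathbb E|Z|^2}.\tag{7}$$

(a) Each channel is a mixture that gives weight $\beta$ to a law not depending on its input. So $\hat Y$ can be generated from $A_{S_\beta}$ and independent randomness. Apply (7) to $f=\eta$, with $Z$ the indicator vector of $\hat Y$.

(b) We use Razborov's encoding for Håstad's switching lemma [21, proof of Lemma 1]. For a DNF or CNF of width at most $w$, consider the restrictions under which it has no decision tree of depth less than $t$. They map injectively to pairs consisting of an extension that fixes exactly $t$ more variables, and one of $(4w)^t$ advice strings.

Form a random restriction by drawing $A$ and leaving each variable free independently with probability $\theta=b/(9w)$. Fixing $w$ more variables multiplies the probability of a restriction by at least $((1-\theta)b/\theta)^w$. So the formula fails to have a decision tree of depth less than $w$ with probability at most
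$$\Big(\frac{4w\theta}{(1-\theta)b}\Big)^w\le2^{-w}.$$

The lower bound $b$ survives conditioning, so we can repeat this $D$ times on the variables still free. A gate whose inputs have decision trees of depth at most $w$ is a DNF or CNF of width at most $w$. By induction over the levels, the circuit $f$ becomes a decision tree of depth at most $w$, except with probability $s2^{-w}\le\tau/8$.

Now reveal each remaining variable with probability $1/2$. The set of all revealed variables is distributed as $S_\beta$ with $\beta=\theta^D/2$. Define $Z$ as follows. If the circuit became a tree, and the revealed variables lead to a leaf at depth $t$, let $Z$ be $2^t$ times the value of that leaf. Otherwise let $Z=0$.

Given $A$ and successful restrictions, $Z$ has mean $f(A)$ and second moment at most $2^w$. Hence $\|f-\mathbb E[Z\mid A]\|^2\le\tau/8$ and $\mathbb EZ^2\le2^w$. The choice of $k$ gives $\rho\le4^{-w}$, so (7) yields $\|f-\Pi_kf\|^2\le\tau/2$. Finally, $\eta=(1-f,f)$. ∎

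## D Proofs for Section 5

We use the following result [22]. For responses in $[-1,1]$, any covariate distribution and any linear space of dimension at most $K$, truncated minimum-norm least squares on $n$ samples has expected squared risk at most $CK/n$ above the best element of the space. Here $C$ is an absolute constant.

Apply this to each coordinate of the indicator vector $e_{\hat Y}$, and project the result onto the simplex. For every fixed $S$, this gives
$$\mathbb E\|\hat\eta-\eta_S\|^2\le\|\eta_S-\Pi_k^S\eta_S\|^2+CmK/n,\tag{8}$$
where $\Pi_k^S$ is the projection for the population $A_S$.

### D.1 Proof of Theorem 5.1

(a) Fit $\hat\eta$ on $\lceil4CmK/\zeta\rceil$ samples with $S=[d]$. Take two fresh samples $(A,\hat Y)$ and $(A'',\hat Y'')$, and set
$$W=\mathbf 1\{\hat Y\ne\hat Y''\}-|e_{\hat Y}-\hat\eta(A)|^2\in[-2,1].$$
Since $\Pr(\hat Y\ne\hat Y'')=\mathbb E|e_{\hat Y}-\bar\eta|^2$, inequality (8) gives
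$$\mathbb EW=V-\mathbb E\|\hat\eta-\eta\|^2\in[V_k-\zeta/4,\ V].$$

Repeat the whole procedure independently $\lceil72\zeta^{-2}\log(2/\alpha)\rceil$ times. By Hoeffding's inequality, the average $\bar W$ is within $\zeta/4$ of $\mathbb EW$ with probability at least $1-\alpha$.

Expanding Theorem 3.3(b) and using $V\le1$ gives $\bar V_\beta\le V_k+2\sqrt\rho\le V_k+\zeta/4$. So $\hat v=\bar W+3\zeta/4$ satisfies (3).

(b) Let $x$ consist of $d/\lambda$ independent uniform signs, each recorded $\lambda$ times. With independent standard Gaussians $G_T$, put
$$\xi(x)=M^{-1/2}\sum_{|T|=\ell}G_T\prod_{i\in T}x_i,\qquad\eta_1=\tfrac12+\tfrac14\operatorname{sign}\xi .$$

*The classifier is unfair.* Each sign is seen in $S_\beta$ with probability $u=1-\beta^\lambda$. The Fourier weight of $\operatorname{sign}\xi$ at degree $\ell$ is at least $\|\xi\|_1^2/\|\xi\|_2^2$. Hence
$$\bar V_\beta\ge\frac{u^\ell\,\|\xi\|_1^2}{8\,\|\xi\|_2^2}.$$
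As a function of $G$, $\|\xi\|_1$ has mean $\sqrt{2/\pi}$ and is $M^{-1/2}$-Lipschitz, so its variance is at most $1/M$. Also, $\|\xi\|_2^2$ has mean 1 and variance $2/M$. By Chebyshev's inequality, $\|\xi\|_1\ge0.7$ and $\|\xi\|_2^2\le1.9$ with probability at least $1-110/M$. On that event $\bar V_\beta>u^\ell/32\ge\zeta$.

*The sample looks fair.* Given $n$ sampled points, their values of $\xi$ are Gaussian with a covariance matrix $\Sigma$. Its diagonal entries are 1, and its other entries have mean square $1/M$. We have
$$\operatorname{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\le2\|\Sigma-I\|_F .$$
This is trivial if the norm exceeds $1/2$. Otherwise the Kullback–Leibler divergence is at most $\frac12\|\Sigma-I\|_F^2$, and Pinsker's inequality applies.

With covariance $I$, the predictions are independent fair coins. So the sample, averaged over $G$, is within total variation $2n/\sqrt M$ of a sample from a classifier with $V=0$.

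By (3), the probabilities of $\{\hat v>\zeta\}$ in these two experiments differ by at least $0.8-110/M\ge0.4$. Hence $n\ge\sqrt M/5$. ∎

### D.2 Proof of Theorem 5.2

*Step 1: an estimate with $\mathbb E\|\hat\eta-\eta_S\|^2\le4\tau$.* In case 3 this follows from (8).

In case 1, dropping each index of $S=S_\beta$ with probability $\theta$ gives a set $S_{\beta'}$ with $1-\beta'=(1-\beta)(1-\theta)$. Compute $R_{\eta_S}$ in the population $A_S$. Then
$$\mathbb E\,R_{\eta_S}(\theta)=\mathbb E\|\eta_{S_\beta}\|^2-\mathbb E\|\eta_{S_{\beta'}}\|^2\le2\lambda\theta/\beta .$$
For $\theta\le1/2$ this follows from Lemma B.3(b). For $\theta>1/2$ it holds because the left-hand side is at most 1.

Apply (6) in each population $A_S$ and average over $S$ with Minkowski's inequality. This gives
$$\mathbb E\|\eta_S-\Pi_k^S\eta_S\|^2\le28(\lambda/\beta)\,k^{-1/\lambda}\le\tau .$$
Now use (8).

In case 2, take an orthonormal basis of $\mathcal P_k$ and estimate the coefficients of $\Pi_k\eta$ by sample means. The resulting $\hat P$ has $\mathbb E\|\hat P-\Pi_k\eta\|^2\le K/n$. By Lemma B.3(a),
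$$\mathbb E\|\hat P_S-\eta_S\|^2\le2\rho+2K/n\le4\tau .$$
Let $\hat\eta$ be the projection of $\hat P_S$ onto the simplex.

*Step 2: quantiles.* With probability at least $0.96$ we have $\|\hat\eta-\eta_S\|^2\le100\tau$. Lemma A.1 then gives
$$\Pr(|\hat U-U_S|>\zeta)\le60\sqrt{m\tau}/\zeta=\zeta/2.$$

To draw a copy of $(\hat Y,A,A')$, take a fresh sample and wait for the next one with the same prediction. This uses $m+1$ samples on average. By Markov's inequality, $O(m\zeta^{-2})$ samples yield $\Theta(\zeta^{-2})$ independent copies with probability at least $0.97$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical survival function $\hat G$ of $\hat U$ is uniformly within $\zeta/2$ of the true one with probability at least $0.97$.

On these three events, for all $x$,
$$\Pr(U_S>x+\zeta)-\zeta\le\hat G(x)\le\Pr(U_S>x-\zeta)+\zeta .$$
Hence $\hat\epsilon(\delta)=\min\{x:\hat G(x)\le\delta\}$ is $\zeta$-accurate. ∎
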